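# Gaussian mean shift finds a mode from almost every starting point, at all but finitely many widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian mean shift is an expectation-maximisation (EM) algorithm, and its iterates converge to a stationary point of the density. It is commonly inferred that the limit is almost always a mode. This inference can fail, and the known saddle-avoidance theorems do not cover general covariance matrices, for which the iteration can be singular everywhere. We show that, for any data points in $\mathbb R^D$, any weights and any covariances $\sigma^2S_m$, and for all but finitely many widths $\sigma$, Gaussian mean shift converges to a nondegenerate mode from every starting point outside a set of Hausdorff dimension at most $D-1$. For any analytic kernel with $K'<0<K''$, the same conclusion holds for almost every data set, and strict saddle points are avoided in this sense for every data set. For these kernels, when the stationary points are nondegenerate and the data points do not all coincide, we also show: (1) almost every path has a linear rate exactly equal to the largest eigenvalue of the Jacobian at its limit, and arrives along a corresponding eigenvector; (2) if the Jacobian is nonsingular at the saddle points, the time to get near a mode from a uniformly random start in a ball has an exponential tail; (3) the boundaries of the convergence domains have Hausdorff dimension at most $D-1$. Examples show that neither the exceptional widths nor analyticity can be dropped.

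**Keywords:** mean-shift algorithm, Gaussian mixtures, EM algorithm, saddle points, rate of convergence, clustering

## 1 Modes, saddle points and the mean shift algorithm

Mean-shift clustering moves each point uphill on a density and labels it by the place where it stops. The labels represent clusters only if those places are modes. The cost of the method depends on how fast they are reached. Our objective is to settle both matters for typical starting points, allowing each component of the density its own weight and full covariance matrix.

Take data points $\mu_1,\dots,\mu_M\in\mathbb R^D$, weights $\pi_m>0$ and positive definite matrices $\Sigma_m$, and let

$$p(x)=\sum_{m=1}^M c_mK(d_m(x)),\qquad d_m(x)=(x-\mu_m)^T\Sigma_m^{-1}(x-\mu_m),$$

where $c_m=\pi_m/Z_m$ and $Z_m$ normalises component $m$. Unless stated otherwise, we assume that

$$K\text{ is real analytic near }[0,\infty),\text{ and }K>0,\ K'<0,\ K''>0\text{ on }[0,\infty).\tag{1}$$

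This covers the Gaussian kernel $K(t)=e^{-t/2}$ and Student's $t$ kernels. We also assume that the $\mu_m$ are not all equal, since otherwise one step reaches the only mode. Define

$$A(x)=-2\sum_m c_mK'(d_m(x))\,\Sigma_m^{-1},$$

$$B(x)=4\sum_m c_mK''(d_m(x))\,\Sigma_m^{-1}(x-\mu_m)(x-\mu_m)^T\Sigma_m^{-1}.$$

Then $A$ is positive definite, $B$ is nonzero and positive semidefinite, and $\nabla^2p=B-A$. The mean-shift algorithm is $x^{(\tau+1)}=f(x^{(\tau)})$, where

$$f(x)=x+A(x)^{-1}\nabla p(x)=\Big(\sum_m c_mK'(d_m(x))\Sigma_m^{-1}\Big)^{-1}\sum_m c_mK'(d_m(x))\Sigma_m^{-1}\mu_m.\tag{2}$$

The map $f$ is analytic, and its fixed points are the stationary points of $p$. At such a point $z$ its Jacobian is

$$J(z)=f'(z)=A(z)^{-1}B(z).\tag{3}$$

This matrix is self-adjoint and positive semidefinite for the inner product given by $A(z)$. Write $\lambda(z)>0$ for its largest eigenvalue. The Hessian at $z$ is negative definite exactly when $\lambda(z)<1$. It has a positive eigenvalue exactly when $\lambda(z)>1$, and we then call $z$ a *strict saddle* (this includes nondegenerate minima). We call $p$ *Morse* if its Hessian is nonsingular at every stationary point.

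The algorithm goes back to Fukunaga and Hostetler [12] and was developed by Cheng [7] and by Comaniciu and Meer [8]. Fashing and Tomasi [11] interpreted it as bound optimisation. Carreira-Perpiñán [6] showed that it is an EM algorithm for the Gaussian kernel, and a generalised EM algorithm for other kernels provided the step increases the EM objective. He concluded that it converges from almost any starting point, generally at a linear rate. That the limit is a mode was argued from the instability of the other stationary points. For equal isotropic covariances, he obtained the typical rate and direction of approach by linearisation. He also observed fractal-like convergence domains.

Aliyari Ghassabeh [2] pointed out that the EM property alone does not make the iterates converge. Yamasaki and Tanaka proved convergence to a stationary point for analytic kernels [20]. They later treated subanalytic kernels and bounded the rate in terms of the Łojasiewicz exponent [21]. In 2026, Wang [18] showed that homoscedastic Gaussian mixtures have finitely many stationary points, and Okuno [15] and Améndola and Rodriguez [3] showed this for all Gaussian mixtures. These results leave open which stationary point is reached and whether it is degenerate.

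The usual tool for excluding saddle points is the theorem of Lee et al. [13], which assumes a nonsingular Jacobian. It excludes strict saddles for homoscedastic Gaussian mean shift when the data affinely span $\mathbb R^D$. Later versions need only that preimages of null sets be null (see [14]). Even this is false for (2) in general. For example, with two components $f$ maps all of $\mathbb R^D$ into a curve, the ridgeline of Ray and Lindsay [16]. One must then rule out that an open set is collapsed into the set attracted by a saddle.

Our contributions are the following. Call a set *thin* if it is contained in countably many Lipschitz hypersurfaces, that is, graphs of Lipschitz functions over hyperplanes. A thin set has Hausdorff dimension at most $D-1$, hence measure zero, and for $D=1$ it is countable. In section 2 we show that only a thin set of starting points converges to strict saddles, with no condition on the data, weights or covariances. In section 3 we show that a Gaussian mixture is Morse at all but finitely many widths, and that any kernel satisfying (1) gives a Morse density for almost every data set. Together these give convergence to a mode. In section 4 we find the exact rate and direction of almost every path and, under a nonsingularity condition, the expected number of iterations. In section 5 we find the dimension of the boundaries between convergence domains of a Morse density.

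## 2 Mean shift avoids strict saddle points

The image of $f$ is bounded, and every mean-shift sequence converges to a stationary point. Appendix A gives the known argument, written for general covariances. Here we prove the following.

**Theorem 1.** *Let $K$ satisfy (1). For all data points, weights and covariances, the set of starting points from which mean shift converges to a strict saddle is thin.*

The idea is that, although $f$ may lose dimensions, the maximal rank of its iterates $f^n$ can drop only finitely often. Once it has stabilised, perturbing a typical starting point has the same first-order effects in the long run as perturbing any later iterate. Near a saddle, these effects include a push in an unstable direction.

By a *cone* we mean a set closed under multiplication by nonzero scalars.

**Lemma 1.** *Let $f:\mathbb R^D\to\mathbb R^D$ be analytic and let $\mathcal C$ be a nonempty open cone. Suppose $S\subset\mathbb R^D$ satisfies:*

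1. *$f(S)\subset S$;*
2. *$f'(x)\,\mathcal C\subset\mathcal C$ for all $x\in S$;*
3. *$x-y\notin\mathcal C$ for all $x,y\in S$.*

*Then $\bigcup_{n\ge0}f^{-n}(S)$ is thin.*

*Proof.* First, the zero set of an analytic function $\varphi\not\equiv0$ on $\mathbb R^D$ is thin. Indeed, each zero has finite order, so some partial derivative of $\varphi$ (possibly $\varphi$ itself) vanishes there with nonzero gradient. The implicit function theorem applies to each of these countably many derivatives.

Let $r_n$ be the maximum over $x$ of the rank of $(f^n)'(x)$. By the chain rule $r_n$ is nonincreasing, so there are $k\ge1$ and $r$ with $r_n=r$ for all $n\ge k$. Put

$$R=\{x:\operatorname{rank}(f^n)'(x)=r\text{ for all }n\ge k\}.$$

The complement of $R$ lies in countably many zero sets of analytic minors that do not vanish identically, so it is thin. By condition 1 the sets $f^{-n}(S)$ increase with $n$. It therefore suffices to show that $R\cap f^{-n}(S)$ is thin for each $n\ge k$.

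Take $x$ in this set, and write $y=f^n(x)$ and $g=f^{n+k}$. In the identity

$$g'(x)=(f^k)'(y)\,(f^n)'(x),$$

the left side has rank $r$, and $(f^k)'(y)$ has rank at most $r$. Hence

$$\operatorname{range}g'(x)=\operatorname{range}(f^k)'(y).\tag{4}$$

By conditions 1 and 2, $(f^k)'(y)$ maps $\mathcal C$ into $\mathcal C$. By condition 3, $0\notin\mathcal C$. So (4) gives a unit vector $e$ with $g'(x)e\in\mathcal C$.

For $x_1,x_2$ in a small ball $W$ about $x$, we have $g(x_1)-g(x_2)=G(x_1-x_2)$, where $G$ is an average of $g'$ over a segment and is close to $g'(x)$. Since $\mathcal C$ is open, we can choose $W$ and $\theta>0$ so that $g(x_1)-g(x_2)\in\mathcal C$ whenever $x_1-x_2$ makes an angle less than $\theta$ with $\pm e$.

By condition 3, no two points of $W\cap g^{-1}(S)$ are in this position. That set therefore lies in a Lipschitz graph over $e^\perp$, and it contains $W\cap f^{-n}(S)$. Countably many such balls cover $R\cap f^{-n}(S)$. ∎

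To apply the lemma we use the invariant cones of stable manifold theory [17]. Fix a stationary point $z$, and write $J=J(z)$, $\lambda=\lambda(z)$ and $\|v\|_A^2=v^TA(z)v$. Decompose $v=v_++v_-$, with $v_+$ in the eigenspace of $\lambda$ and $v_-$ in the sum of the other eigenspaces. Let $b<\lambda$ be the largest other eigenvalue, or $b=0$ if there is none. Define

$$|v|=\max(\|v_+\|_A,\|v_-\|_A),\qquad\mathcal C_z=\{v:\|v_+\|_A>\|v_-\|_A\}.$$

Choose $\eta>0$ with $b+\eta<\lambda-\eta$, and also with $\lambda-\eta>1$ if $\lambda>1$. Let $U_z$ be a bounded convex open neighbourhood of $z$ on which $f'$ is within $\eta$ of $J$ in the operator norm of $|\cdot|$. Any matrix $G$ within $\eta$ of $J$ satisfies

$$\|(Gv)_-\|_A\le(b+\eta)|v|\ \text{ for all }v,\qquad\|(Gv)_+\|_A\ge(\lambda-\eta)|v|\ \text{ for }v\in\mathcal C_z.\tag{5}$$

Thus $f'(x)\mathcal C_z\subset\mathcal C_z$ for $x\in U_z$. Averaging $f'$ along a segment gives, for $x,y\in U_z$,

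$$x-y\in\mathcal C_z\quad\Longrightarrow\quad f(x)-f(y)\in\mathcal C_z\ \text{ and }\ |f(x)-f(y)|\ge(\lambda-\eta)|x-y|.\tag{6}$$

*Proof of Theorem 1.* For a strict saddle $z$, let $S_z$ be the set of points whose entire path lies in $U_z$. Conditions 1 and 2 of Lemma 1 hold with $\mathcal C=\mathcal C_z$. So does condition 3, because otherwise (6) would drive two paths in the bounded set $U_z$ arbitrarily far apart. Hence the starting points whose paths enter $S_z$ form a thin set.

Countably many of the open sets $U_z$ cover all strict saddles. A path converging to a strict saddle eventually stays in one of them, and so enters the corresponding $S_z$. ∎

The theorem does not extend to all smooth convex kernels. Let $K$ be convex and $C^1$, positive and $C^2$ on $[0,1)$, and zero on $[1,\infty)$. Examples, given on $[0,1)$, are the biweight kernel $(1-t)^2$ and the $C^\infty$ kernel $e^{-2/(1-t)}$. The derivative of $h(s)=K(s^2)$ is negative on $(0,1)$ and zero at $1$, so $h''(a)>0$ for some $a\in(0,1)$.

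In the plane, take identity covariances, a small weight at the origin and equal weights at $(\pm a,0)$. The origin is then a nondegenerate saddle. If $1-a^2<y^2<1$, the origin is the only data point within range of a neighbourhood of $(0,y)$. This whole neighbourhood lands on the saddle in one step.

## 3 Degenerate stationary points and convergence to a mode

Theorem 1 does not yet give a mode, and Gaussian mean shift can in fact miss the modes from an open set. Take $D=1$, data points $\pm1$ and variance $3/4$. For suitable weights,

$$f(x)=\tanh\!\big(\tfrac43x+\tfrac23-\operatorname{artanh}\tfrac12\big).$$

Then $f(-\frac12)=-\frac12$ and $f'(-\frac12)=1$. Moreover, $f$ is increasing, and it is strictly convex where it is negative. So $x<f(x)<-\frac12$ for all $x<-\frac12$, and this entire half-line converges to $-\frac12$. But $p'$ has the sign of $f(x)-x$, which is positive on both sides of $-\frac12$. The limit is an inflection point.

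We now show that this can happen at only finitely many widths, however special the data are.

**Theorem 2.**

*(a) Let $K$ be Gaussian and $\Sigma_m=\sigma^2S_m$, with arbitrary fixed data points, weights and positive definite $S_m$. Then $p$ is Morse for all but finitely many $\sigma>0$. The number of exceptions is bounded in terms of $M$ and $D$ alone.*

*(b) Let $K$ satisfy (1), and fix any weights and covariances. Then $p$ is Morse for Lebesgue-almost every $(\mu_1,\dots,\mu_M)$.*

The idea of applying transcendence theory to a curve of stationary points comes from the recent finiteness proofs [3, 15, 18]. Here such curves do exist, since stationary points move with $\sigma$. The additional observation is that degeneracy makes the width algebraic over the kernel values. We use two published results.

- **O-minimality** [9, 10, 19]. Call a set *definable* if it can be described using real polynomials, $\exp$, inequalities, logical connectives and quantifiers. A definable subset of $\mathbb R$ is a finite union of points and intervals, and their number is bounded within a definable family. If a definable set projects onto an interval, it has an analytic section over some subinterval.
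- **Ax's theorem** [4]. Let $y_1,\dots,y_n$, with $n\ge1$, be analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

*Proof of (a).* Put $\beta=\sigma^{-2}$ and $a_m=\pi_m(\det S_m)^{-1/2}$. Up to a factor independent of $x$, the density is $\sum_m a_mw_m$, where

$$w_m=e^{y_m},\qquad y_m=-\tfrac\beta2(x-\mu_m)^TS_m^{-1}(x-\mu_m).$$

A point $x$ is stationary and degenerate exactly when

$$x=\Big(\sum_m a_mw_mS_m^{-1}\Big)^{-1}\sum_m a_mw_mS_m^{-1}\mu_m,\tag{7}$$

$$\det\Big(\sum_m a_mw_mS_m^{-1}-\beta\sum_m a_mw_mS_m^{-1}(x-\mu_m)(x-\mu_m)^TS_m^{-1}\Big)=0.\tag{8}$$

These conditions are definable, jointly in all the parameters. Suppose they have a solution for infinitely many $\beta$. Then they have an analytic solution $x(\beta)$ on some interval. Regard $y_m$ and $w_m$ as functions of $\beta$ there, and let $F=\mathbb C(w_1,\dots,w_M)$.

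By (7), the coordinates of $x(\beta)$ belong to $F$. So (8) is a polynomial equation for $\beta$ with coefficients in $F$. Its constant term is the determinant of a positive definite matrix and is therefore nonzero. Hence $\beta$ is algebraic over $F$, and so is every $y_m$.

Renumber so that $y_1,\dots,y_n$ is a maximal subfamily that is linearly independent over $\mathbb Q$ modulo constants. Every $w_m$ is algebraic over $\mathbb C(w_1,\dots,w_n)$, so $F$ has transcendence degree at most $n$. If $n\ge1$, this contradicts Ax's theorem. If $n=0$, then $F=\mathbb C$ and the nonconstant function $\beta$ is algebraic over $\mathbb C$, which is also impossible.

Thus there are finitely many exceptional widths. They form a definable family as the other parameters vary, which gives the uniform bound. ∎

*Proof of (b).* This is a transversality argument. Regard $\Phi=\nabla p(x)$ as a function of $x$ and $\mu=(\mu_1,\dots,\mu_M)$. Then $\partial\Phi/\partial\mu_m=-H_m$, where

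$$H_m=2c_m\Sigma_m^{-1}\big(K'(d_m)I+2K''(d_m)(x-\mu_m)(x-\mu_m)^T\Sigma_m^{-1}\big)$$

is the Hessian of component $m$.

If $\partial\Phi/\partial\mu$ is not surjective, some unit vector $u$ satisfies $H_mu=0$ for all $m$. Since $K'\ne0$, each $x-\mu_m$ is then a nonzero multiple of $u$, and $d_m$ is a zero of $K'(t)+2tK''(t)$. This analytic function is negative at $0$, so it has countably many zeros. Hence

$$\mu_m=x\pm\sqrt{t_m/(u^T\Sigma_m^{-1}u)}\;u,$$

with each $t_m$ in a fixed countable set. Such $\mu$ lie in countably many smooth images of the $(2D-1)$-dimensional space of pairs $(x,u)$. As $M\ge2$, they form a null set.

Where $\partial\Phi/\partial\mu$ is surjective, $\{\Phi=0\}$ is a smooth manifold of dimension $MD$. Its projection to $\mu$ is critical exactly where $\nabla^2p(x)$ is singular. By Sard's theorem, the critical values form a null set. ∎

In a Morse density, every stationary point is either a strict saddle or a mode with negative definite Hessian. Theorems 1 and 2 therefore give our main result.

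**Corollary 1.** *For any data points, weights and covariances $\sigma^2S_m$, and for all but finitely many $\sigma$, Gaussian mean shift converges to a nondegenerate mode from every starting point outside a thin set. For any kernel satisfying (1) and any weights and covariances, the same conclusion holds for almost every data set.*

## 4 Exact and average speed of convergence

Linearising at a mode bounds the rate of convergence by $\lambda(z)$, but individual paths can be faster. Lemma 1 shows that the faster paths are exceptional.

**Theorem 3.** *Let $K$ satisfy (1), with arbitrary weights and covariances and with data points that are not all equal. For every starting point outside a thin set, the limit $z$ has $\lambda=\lambda(z)\in(0,1]$, and the error $e^{(\tau)}=x^{(\tau)}-z$ behaves as follows.*

*(a) If $\lambda<1$, then $\lambda^{-\tau}e^{(\tau)}$ converges to a nonzero eigenvector of $J(z)$ with eigenvalue $\lambda$.*

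*(b) If $\lambda=1$ and $z$ is an isolated stationary point, then $\|e^{(\tau+1)}\|/\|e^{(\tau)}\|\to1$ and $\liminf_\tau\tau\|e^{(\tau)}\|>0$. The angle between $e^{(\tau)}$ and the null space of $\nabla^2p(z)$ tends to zero.*

Every Gaussian mixture has finitely many stationary points [3, 15]. For the Gaussian kernel the two cases are thus exhaustive at every width.

*Proof.* Theorem 1 gives $\lambda\le1$. There are countably many isolated stationary points, including all those with $\lambda<1$, so we may fix one such $z$.

Let $S$ be the set of points whose entire path lies in $U_z\setminus(z+\mathcal C_z)$. Along such a path, (5) gives

$$|e^{(\tau+1)}|=\|e_-^{(\tau+1)}\|_A\le(b+\eta)|e^{(\tau)}|.$$

Two paths in $S$ are therefore at distance $O((b+\eta)^\tau)$. Since $b+\eta<\lambda-\eta$, (6) shows that their initial difference is not in $\mathcal C_z$. Lemma 1 applies, and we discard the thin set of starting points whose paths enter $S$.

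Any other path converging to $z$ has $e^{(\tau)}\in\mathcal C_z$ at some time after it has entered $U_z$ for good. By (6), this remains true at all later times. In particular the error is never zero. From $e^{(\tau+1)}=Je^{(\tau)}+O(|e^{(\tau)}|^2)$, the ratio $t_\tau=\|e_-^{(\tau)}\|_A/\|e_+^{(\tau)}\|_A<1$ satisfies

$$t_{\tau+1}\le\frac{b\,t_\tau+o(1)}{\lambda-o(1)}.$$

Hence $t_\tau\to0$, and so $e^{(\tau+1)}=\lambda e^{(\tau)}+o(|e^{(\tau)}|)$. This gives the claims about ratios and angles. We also have

$$e_+^{(\tau+1)}=\lambda e_+^{(\tau)}+O(|e_+^{(\tau)}|^2).\tag{9}$$

If $\lambda<1$, the errors are summable. By (9), $u_\tau=\lambda^{-\tau}e_+^{(\tau)}$ satisfies $|u_{\tau+1}-u_\tau|\le C|e^{(\tau)}|\,|u_\tau|$. Thus $|u_\tau|$ is eventually bounded above and away from zero, and $u_\tau$ converges. This proves (a).

If $\lambda=1$, (9) gives $1/|e_+^{(\tau+1)}|\le1/|e_+^{(\tau)}|+C$ for large $\tau$. This completes (b). ∎

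For the Gaussian kernel with $\Sigma_m=\sigma^2I$, the eigenvector in (a) is the local principal component identified in [6].

Theorem 3 does not bound the average cost, because a path may linger near saddles for arbitrarily long. We control this delay when $J$ is nonsingular at the saddles. By (3), $J(z)$ is nonsingular exactly when the vectors $\Sigma_m^{-1}(\mu_m-z)$ span $\mathbb R^D$. They do so at every $z$ in each of the following cases.

- The $\Sigma_m$ are multiples of one matrix, and the data affinely span $\mathbb R^D$.
- The $\Sigma_m$ are arbitrary, $M\ge2D$, and the data lie outside a null set. Indeed, the triples $(z,u,\mu)$ with $\|u\|=1$ and $u^T\Sigma_m^{-1}(\mu_m-z)=0$ for all $m$ form a manifold of dimension $MD+2D-1-M<MD$.

A Morse density has finitely many stationary points, since they are isolated and form a compact set. Let $z_1,\dots,z_k$ be its modes, and let $\Omega_i$ be the set of starting points converging to $z_i$. Near $z_i$, in the norm given by $A(z_i)$, one step multiplies the size of an error $e$ by at most $\lambda(z_i)+C\|e\|$. So there is an open ball $V_i$ about $z_i$ in that norm, on whose closure $f$ is a contraction and

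$$\|f^\tau(x)-z_i\|\le C\lambda(z_i)^\tau.\tag{10}$$

Let $T(x)$ be the first time the path from $x$ enters $V=\bigcup_iV_i$, with $T(x)=\infty$ if it never does. Let $T_\epsilon(x)$ be the first time it is within $\epsilon$ of its limit.

**Theorem 4.** *Let $K$ satisfy (1), let $p$ be Morse, and let $J$ be nonsingular at every strict saddle. For each ball $Q$ there are $C,c>0$ such that*

$$\operatorname{vol}\{x\in Q:T(x)>\tau\}\le Ce^{-c\tau}\qquad\text{for all }\tau\ge0.\tag{11}$$

*If the starting point is drawn from a bounded density with bounded support, then*

$$\lim_{\epsilon\to0}\frac{\mathrm E\,T_\epsilon}{\log(1/\epsilon)}=\sum_{i=1}^k\frac{\Pr(x^{(0)}\in\Omega_i)}{\log(1/\lambda(z_i))}.\tag{12}$$

*Proof.* Enlarge $Q$ to a closed ball containing $f(\mathbb R^D)$ and the neighbourhoods $U_z$ of the saddles. Shrink these neighbourhoods so that they are disjoint from each other and from $V$, and so that $f(U_z)\cap U_{z'}=\emptyset$ for $z\ne z'$. We may also assume that $f$ is injective on each of them, with $|\det f'|\ge\delta$ for some $\delta\in(0,1)$.

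Call an iterate *free* if it lies outside $V$ and all the $U_z$. By compactness and the ascent inequality (14) of appendix A, a step from a free iterate raises $p$ by at least a fixed amount. So any path starting in $Q$ has at most $L$ free iterates, for a constant $L$. If there are no saddles, then $T\le L$ and (11) holds.

Otherwise $\det f'\not\equiv0$, and appendix B gives $\alpha\in(0,1]$ such that

$$\operatorname{vol}(Q\cap f^{-1}(Y))\le C\operatorname{vol}(Y)^\alpha\qquad\text{for all Borel }Y\subset Q.\tag{13}$$

Before time $T$, a path consists of its free iterates and at most $L+1$ *stays*, meaning maximal runs of iterates in a single $U_z$. Record, at each of the times $0,\dots,\tau$, whether the iterate is free or which $U_z$ contains it. Among paths with $T>\tau$, the number of possible records is polynomial in $\tau$. It suffices to bound the volume for each record by one exponential.

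Consider the points of $U_z$ that remain there for $n$ consecutive iterates. By (6), they meet each line parallel to a fixed vector of $\mathcal C_z$ in a set of diameter $O((\lambda(z)-\eta)^{-n})$. By Fubini's theorem, their volume is at most $Ce^{-an}$ for some $a>0$.

Now suppose a record has a stay of length $n$ beginning at time $s$, and pull this set back through the preceding $s$ steps. A step from some $U_{z'}$ multiplies volume by at most $1/\delta$. For each of the at most $L$ other steps, use (13). The starting points with this record thus have volume at most

$$C\delta^{-s}e^{-a\alpha^Ln}=Ce^{-a'(n-\kappa s)},\qquad a'=a\alpha^L,\quad\kappa=\frac{\log(1/\delta)}{a'}.$$

We claim that, for some fixed $\gamma>0$ and all large $\tau$, every record has a stay with $n-\kappa s\ge\gamma\tau$. Suppose a record has none. Let $t_j$ be the first time after its $j$th stay, and let $t_0=0$. Then

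$$t_j\le(1+\kappa)(t_{j-1}+L)+\gamma\tau.$$

There are at most $L+1$ stays, and at most $L$ iterates follow the last one. Hence $\tau\le C_1(1+\gamma\tau)$, with $C_1$ depending only on $\kappa$ and $L$. This is false for $\gamma=1/(2C_1)$ and $\tau>2C_1$. The claim follows, and with it (11).

By Theorem 3, the $\Omega_i$ cover almost all of $\mathbb R^D$, and $T_\epsilon/\log(1/\epsilon)\to1/\log(1/\lambda(z_i))$ almost everywhere on $\Omega_i$. By (10), $T_\epsilon\le T+C\log(1/\epsilon)$ for small $\epsilon$. By (11), $\mathrm E\,T<\infty$. Dominated convergence gives (12). ∎

In summary, under these hypotheses the saddles add only a bounded amount to the expected number of iterations. The leading term depends only on the largest eigenvalue at each mode and the probability of its domain.

## 5 Boundaries of the convergence domains

In the experiments of [6], ever thinner stripes of different domains alternate near some cluster boundaries, which suggested a fractal structure. The next result shows that such stripes cannot raise the Hausdorff dimension.

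**Theorem 5.** *Let $K$ satisfy (1), and let $p$ be Morse with $k$ modes. The domains $\Omega_i$ are open, and the complement $\Gamma$ of their union equals $\bigcup_i\partial\Omega_i$. The set $\Gamma$ is thin, and its Hausdorff dimension is exactly $D-1$ if $k\ge2$. Under the hypotheses of Theorem 4, each bounded part of $\Gamma$ also has upper box-counting dimension less than $D$.*

*Proof.* The sets $\Omega_i=\bigcup_nf^{-n}(V_i)$ are open and disjoint, so their boundaries lie in $\Gamma$. Points of $\Gamma$ converge to strict saddles, so $\Gamma$ is thin by Theorem 1. In particular it has no interior, and each of its points lies on the boundary of some $\Omega_i$.

If $k\ge2$, take balls of equal radius in $\Omega_1$ and $\Omega_2$. Each of the parallel segments joining corresponding points of these balls meets $\Gamma$. So a projection of $\Gamma$ contains a $(D-1)$-dimensional ball, and $\Gamma$ has dimension at least $D-1$.

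For the last claim, note that $f(\Gamma)\subset\Gamma$, that $\Gamma$ is at positive distance from $V$, and that $f$ is Lipschitz on any ball containing its image. Points within $\rho$ of a given bounded part of $\Gamma$ therefore have $T\ge c_1\log(1/\rho)-C$. By (11), they occupy volume $O(\rho^{c_2})$ for some $c_2>0$. The upper box-counting dimension is then at most $D-c_2$. ∎

## 6 Conclusion

We have shown that Gaussian mean shift, with arbitrary weights and full covariances, converges to a nondegenerate mode from all starting points outside a thin set, except at finitely many widths. For analytic kernels with $K'<0<K''$, the same holds for almost every data set, and strict saddles attract only a thin set for every data set. In the nondegenerate case, the largest eigenvalue of the Jacobian is the exact rate of almost every path, and the boundaries between clusters lie in countably many hypersurfaces.

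Two questions remain. First, our results concern almost every starting point for a given density. They do not cover paths started exactly at the data points, which in a symmetric configuration may themselves be saddles. We do not know whether those paths reach modes for almost every data set. Second, we do not know whether the box-counting dimension of the boundaries can exceed $D-1$.

## A Convergence to a stationary point

This argument follows [11, 20]. By (2), $f(x)$ is a continuous function of the numbers $c_mK'(d_m(x))$ normalised to sum to one. That function is continuous on the closed simplex, so $f$ has bounded image.

Bounding $K$ below by its tangent at each $d_m(x)$ gives

$$p(x+h)\ge p(x)+\nabla p(x)^Th-\tfrac12h^TA(x)h.$$

Taking $h=f(x)-x$, we obtain

$$p(f(x))-p(x)\ge\tfrac12(f(x)-x)^TA(x)(f(x)-x).\tag{14}$$

On a compact set, the eigenvalues of $A$ are bounded above and away from zero. So along any path, for some $c>0$,

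$$p(x^{(\tau+1)})-p(x^{(\tau)})\ge c\,\|\nabla p(x^{(\tau)})\|\,\|x^{(\tau+1)}-x^{(\tau)}\|,$$

and equal consecutive values of $p$ force equal iterates. Absil, Mahony and Andrews [1] proved that, for an analytic function, every bounded sequence with these two properties converges. By continuity, the limit is a fixed point of $f$.

## B Volume of preimages

We prove (13), assuming that $\varphi=\det f'$ is not identically zero. Near each point, analyticity provides a directional derivative of $\varphi$, of some order $j\ge0$, that is bounded away from zero. If $j\ge1$, the one-dimensional sublevel estimate [5] says that $\{|\varphi|<t\}$ locally meets each line in that direction in length $O(t^{1/j})$. If $j=0$, this set is locally empty for small $t$. Fubini's theorem and compactness give $\nu>0$ such that

$$\operatorname{vol}\{x\in Q:|\varphi(x)|<t\}\le Ct^\nu,\qquad0<t\le1.$$

If $x\in Q$ and $|\varphi(x)|\ge t$, then $\|f'(x)^{-1}\|\le C/t$. Since $f'$ is Lipschitz on $Q$, the map $f$ is injective on the part of $Q$ within distance $ct$ of $x$. We can cover $\{x\in Q:|\varphi(x)|\ge t\}$ by $O(t^{-D})$ such balls. Changing variables in each gives

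$$\operatorname{vol}(Q\cap f^{-1}(Y))\le Ct^\nu+Ct^{-D-1}\operatorname{vol}(Y).$$

For $0<\operatorname{vol}(Y)\le1$, take $t=\operatorname{vol}(Y)^{1/(D+2)}$. This gives (13) with $\alpha=\min(\nu,1)/(D+2)$. For $\operatorname{vol}(Y)=0$, let $t\to0$. For $\operatorname{vol}(Y)>1$, the bound is trivial.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optimization*, 16(2):531–547, 2005.

[2] Y. Aliyari Ghassabeh. On the convergence of the mean shift algorithm in the one-dimensional space. *Pattern Recognition Letters*, 34(12):1423–1427, 2013.

[3] C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

[4] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

[5] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12(4):981–1015, 1999.

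[6] M. Á. Carreira-Perpiñán. Gaussian mean shift is an EM algorithm. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 29(5):767–776, 2007.

[7] Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 17(8):790–799, 1995.

[8] D. Comaniciu and P. Meer. Mean shift: A robust approach toward feature space analysis. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 24(5):603–619, 2002.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Mathematics*, 85:19–56, 1994.

[11] M. Fashing and C. Tomasi. Mean shift is a bound optimization. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 27(3):471–474, 2005.

[12] K. Fukunaga and L. D. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Information Theory*, 21(1):32–40, 1975.

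[13] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

[14] A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. Preprint, 2025.

[15] A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

[16] S. Ray and B. G. Lindsay. The topography of multivariate normal mixtures. *Annals of Statistics*, 33(5):2042–2065, 2005.

[17] M. Shub. *Global Stability of Dynamical Systems*. Springer-Verlag, 1987.

[18] Wang. Preprint on the finiteness of the critical set of homoscedastic Gaussian mixtures, 2026. As cited in [15].

[19] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9(4):1051–1094, 1996.

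[20] R. Yamasaki and T. Tanaka. Properties of mean shift. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 42(9):2273–2286, 2020.

[21] R. Yamasaki and T. Tanaka. Convergence analysis of mean shift. arXiv:2305.08463, 2023.
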